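\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}

\title{Balanced Filtering Without Disclosing a Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a cohort can be balanced across sensitive groups without producing a predictor of group membership. Disclosure-controlled proxies limit what a single proxy value reveals, but their code or their decisions on a whole pool can reveal everyone's group. We consider a computationally unbounded Bayesian observer who sees all features, the filter, and its entire training record. When features determine groups, we give an oracle-efficient training algorithm that, for \emph{every} prior, accepts a $\tau$ fraction of the population and improves the observer's squared error by only $O(1/\log(1/\tau))$. The improvement is measured against a labeled sample whose size does not depend on the hypothesis class. The algorithm mixes the true labels with those of secret decoy hypotheses. It is optimal: for two groups the worst-case leakage is an explicit step function of $\tau$. A second construction gives the same rate for the published filter when groups are noisy. Finally, for $N$ weakly dependent applicants who must all be protected at level $\alpha$, we determine the exponent of the largest balanced cohort that can be guaranteed.
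\end{abstract}

\section{Introduction}
An institution may want a cohort in which sensitive groups are equally represented, yet be unable to consult group membership when it selects. Deng, Diana, Kearns and Roth \cite{ddkr} propose selecting through an \emph{$\alpha$-disclosive proxy}: a classifier whose value moves the probability of each group by at most $\alpha$. Their thesis is that balance is an aggregate property, so it should be reachable without building a race predictor that could be put to other uses.

Their definition protects against someone who sees one proxy value and nothing else. Picture a college whose application has thousands of fields, one of which determines race, although outsiders do not know which. A proxy that outputs a noisy copy of this field can meet the definition with the least possible $\alpha$. Yet anyone who reads the code, or regresses admission decisions on the fields, finds the field and learns every applicant's race. Independent label noise does not help, since regression averages it out. Is there any way to balance that does not leave a predictor behind?

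We show that there is, and we compute its price. The idea is to use noise that is itself a plausible hypothesis. The party who collects the labels publishes a pilot sample and draws $m-1$ secret \emph{decoy} hypotheses from the resulting posterior. It then labels each remaining training point according to a random one of $m$ sources: the truth or a decoy. Two things follow. (1) No amount of such data distinguishes the truth from the decoys. (2) The mixture can still be learned, and filtering on it balances all $m$ sources at once, so in particular it balances the true groups.

For two groups with base rates $r_1,r_2$, this accepts a fraction $\tau_m$ of the population, where $\tau_m$ is the largest mass of a part of the $\mathrm{Bin}(m,r_1)$ distribution with mean $m/2$. The observer gains at most a $1/m$ share of the variance of the attribute. At any acceptance rate above $\tau_{m+1}$, no method can guarantee less.

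\subsection{Related Work}
We take the filtering model from \cite{ddkr}. Balancing from a given list of data sources is studied in \cite{nst}. Neither work bounds what can be extracted from the selection rule. In Algorithm~3 of \cite{ddkr}, for example, the first oracle call is unconstrained, and its answer stays in the support of the returned splitter. That a fitted predictor removes independent target noise is used as an attack in \cite{segalini}.

Our guarantee is a form of inferential privacy, which is unattainable against arbitrary auxiliary information \cite{dn}. Ghosh and Kleinberg \cite{gk} derive inferential guarantees from differential privacy for positively affiliated or weakly coupled priors. We allow any prior and tailor the mechanism to it. Measuring disclosure against a few random records comes from zero-knowledge privacy \cite{glp}, hiding every fixed predicate from entropic security \cite{ds}, and hiding a secret among plausible fakes from honeywords \cite{jr}.

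The closest mathematics is zero-rate list decoding \cite{blinovsky,abp}. Zhang, Budkuley and Jaggi \cite{zbj} show that its thresholds are governed by mixtures of product distributions, as ours are, and our lower bounds start from random-coding arguments of that kind. Those works use Ramsey theory to find \emph{some} confusable tuple in a large code. We need a tuple that contains the true labeling, is exchangeable, and is generated without knowing that labeling. For this we use the pinning technique of \cite{montanari,rt} and a weighted form of dependent random choice \cite{fs}.

\subsection{Limitations and Discussion}
We make three contributions. First, when features determine groups, we give a training algorithm whose whole record is non-disclosive and prove it optimal (Theorems~\ref{thm:train} and~\ref{thm:lower}, Corollary~\ref{cor:exact}). Second, for noisy groups, we show that whenever balance is possible at a constant acceptance rate, it is possible with a non-disclosive filter (Theorem~\ref{thm:anchor}). Third, we find how large a cohort can be if the disclosure bound of \cite{ddkr} must hold for everyone after the cohort is published (Theorem~\ref{thm:all}). Four qualifications apply. Section~\ref{sec:lower} shows that the first three cannot be removed.
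\begin{itemize}
\item \textbf{Disclosure is relative to a baseline:} A small sample is treated as public. Its size is independent of the feature space, the hypothesis class and the prior. We have not optimized it.
\item \textbf{The prior is known:} The designer must be able to sample from the observer's posterior given the baseline.
\item \textbf{Private knowledge is costly:} Resisting $b$ bits that only the observer holds multiplies $m$ by $2^b$.
\item \textbf{Someone is trusted:} In Algorithm~\ref{alg:train} the collector sees true labels and must erase its secrets, but it fits no model to the training sample. Algorithm~\ref{alg:anchor} is run by a curator who knows the population, so only its output is protected.
\end{itemize}

\section{Model and Preliminaries}
Features $x$ lie in a finite set $\X$ and have a known law $\mu$ of full support, which models unlimited unlabeled data. There are $K\ge2$ groups. We write $\Delta_K$ for the simplex, $e_a$ for its vertices, $U$ for its center and $\|\cdot\|$ for the Euclidean norm. A \emph{population} $\theta$ gives the law $\eta_\theta(x)\in\Delta_K$ of the group $z$ given $x$. It is drawn from a finitely supported prior $\nu$. The base rates are $r=\E\,\eta_\theta(x)$. We assume $r\ne U$ and $r_{\min}=\min_ar_a>0$, and we put $D=\KL(U\|r)$.

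An instance $(\mu,\nu)$ is \emph{separable} if each population is a labeling $h:\X\to[K]$ with base rates $r$, so that $\eta_h(x)=e_{h(x)}$. We then write $\Hs$ for the support of $\nu$. A cost-sensitive classification oracle returns $h\in\Hs$ minimizing $\sum_ic_i(h(x_i))$ for given points $x_i$ and costs $c_i$.

\begin{definition}[Filter]
A filter $f:\X\to[0,1]$ accepts $x$ with probability $f(x)$. Its \emph{yield} is $y(f)=\E_\mu f$ and its cohort law is $\mu_f=f\mu/y(f)$. It is \emph{$\beta$-balanced} for $\theta$ if $\|\E_{\mu_f}\eta_\theta-U\|\le\beta$.
\end{definition}

We always require balance for the realized population, with high probability. Balance on average over the prior would not suffice.

\begin{definition}[Leakage]
For a random variable $Y$, let $\pi_Y(x)=\E[\eta_\theta(x)\mid Y]$. If the observer's \emph{view} $V$ includes a \emph{baseline} $B$, then
\[\Leak(V\mid B)=\E\|\pi_V(x)-\pi_B(x)\|^2,\qquad x\sim\mu\text{ fresh}.\]
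\end{definition}

Here $\pi_V$ is the best predictor that any computation can extract from $V$, and the leakage is the amount by which its squared error beats that of $\pi_B$. A perfect predictor beats the base rates by $1-\|r\|^2$. Our usual baseline is a \emph{$k$-pilot}: $t$ independent labeled examples, with $t$ uniform on $\{0,\dots,k-1\}$.

\begin{definition}[Decoy View]
$V$ is an \emph{$m$-decoy view over $B$} if there are populations $\theta_1=\theta,\theta_2,\dots,\theta_m$, i.i.d.\ given $B$, such that $V$ includes $B$ and the law of $V$ given $(B,\theta_1,\dots,\theta_m)$ is symmetric in the $\theta_i$.
\end{definition}

\begin{lemma}[Decoys Control Disclosure]\label{lem:decoy}
Let $V$ be an $m$-decoy view over $B$, and let $\bar\eta=\frac1m\sum_i\eta_{\theta_i}$.
\begin{enumerate}
\item[(a)] $\pi_V=\E[\bar\eta\mid V]$, and $\Leak(V\mid B)\le(1-\|r\|^2)/m$.
\item[(b)] For every function $\phi(\theta)\in[0,1]$, $\Pr\big[\,|\E[\phi\mid V]-\E[\phi\mid B]|>\alpha\,\big]\le2e^{-2m\alpha^2}$.
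\item[(c)] If $\xi$ takes at most $\ell$ values and is generated from $(\theta,B)$ with independent randomness, then $\Leak(V,\xi\mid B,\xi)\le\ell/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $V$ and the multiset $\{\theta_i\}$, the truth is uniform on the multiset. Hence $\E[\phi\mid V]=\E[\bar\phi\mid V]$ for $\bar\phi=\frac1m\sum_i\phi(\theta_i)$, and likewise for $\eta$. Jensen's inequality gives
\[\Leak(V\mid B)\le\E\|\bar\eta(x)-\pi_B(x)\|^2\le(1-\E\|\pi_B(x)\|^2)/m\le(1-\|r\|^2)/m.\]
Jensen's inequality and Hoeffding's lemma give $\E\exp(u(\E[\phi\mid V]-\E[\phi\mid B]))\le e^{u^2/(8m)}$ for all real $u$, and (b) follows.

For (c), generate $\xi_i$ from each $(\theta_i,B)$ in the same way, with $\xi_1=\xi$, and let $n_i=|\{j:\xi_j=\xi_i\}|$. Given $V$, $\xi$ and the multiset of pairs $(\theta_i,\xi_i)$, the truth is uniform on the $n_1$ populations whose signal is $\xi$. Given $B$ and all the $\xi_i$, these are i.i.d.\ from $\nu(\cdot\mid B,\xi)$. As in (a), the leakage is at most $\E[1/n_1]=\frac1m\E\sum_i1/n_i\le\ell/m$.
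\end{proof}

Finally, let $\T_m\subset\Delta_K$ be the set of empirical distributions of $m$ labels, so $|\T_m|\le(m+1)^{K-1}$. By the method of types \cite{ct}, the empirical distribution $v_m$ of $m$ independent draws from $p$ satisfies
\begin{equation}\label{eq:types}
(m+1)^{-K}e^{-m\KL(v\|p)}\le\Pr[v_m=v]\le e^{-m\KL(v\|p)}\qquad(v\in\T_m).
\end{equation}

\section{Learning a Filter from Decoy Labels}
This section and the next concern separable instances. We first identify the yield at which $m$ labelings can be balanced together.

\begin{definition}[Simultaneous Yield]
Let $W$ be a finitely supported law on $\Delta_K$ with mean $r$. Draw $p\sim W$, draw $w_1,\dots,w_m$ independently from $p$, and let $v_m=\frac1m\sum_ie_{w_i}$. Define
\[\tau_m(W)=\max\big\{\E F(v_m):\ F:\T_m\to[0,1],\ \E[F(v_m)(v_m-U)]=0\big\},\qquad\tau_m=\inf_W\tau_m(W).\]
We write $W_r$ for the point mass at $r$.
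\end{definition}

By symmetry, a feasible $F$ makes each $w_i$ uniform conditional on acceptance. Conversely, any acceptance probability $A$ defined jointly with the $w_i$ can be replaced by $F(v)=\E[A\mid v_m=v]$, which has the same yield and satisfies
\begin{equation}\label{eq:sym}
\E[F(v_m)(v_m-U)]=\frac1m\sum_{i=1}^m\E[A\,(e_{w_i}-U)].
\end{equation}

\begin{lemma}[Size of the Yield]\label{lem:tau}
The sequence $\tau_m$ is nonincreasing, and $Kr_{\min}^m\le\tau_m\le\tau_m(W_r)\le e^{-mD}$. If $K=2$, then $\tau_m=\tau_m(W_r)=e^{-mD-O(\ln(m+1))}$.
\end{lemma}
\begin{proof}
For monotonicity, apply \eqref{eq:sym} to a feasible rule for $m+1$ draws. Since $\Pr[v_m=e_a]=\E p_a^m\ge r_a^m$, we may accept mass $r_{\min}^m$ at each vertex, which gives the lower bound. Under $W_r$, the law $Q$ of $(w_1,\dots,w_m)$ conditional on acceptance has uniform marginals, so $\ln(1/\E F)\ge\KL(Q\|r^{\otimes m})\ge mD$.

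For $K=2$, linear programming duality gives $\tau_m(W)=\inf_{c\in\mathbb R}\E\big(1+c(v_{m,1}-\frac12)\big)_+$. Given $p$, this expectation is the Bernstein polynomial of a convex function, so it is convex in $p_1$. By Jensen's inequality it is smallest at $W_r$. For even $m$, accepting only $v_m=U$ has yield at least $(m+1)^{-2}e^{-mD}$ by \eqref{eq:types}. Monotonicity covers odd $m$.
\end{proof}

\subsection{The Training Algorithm}
In Algorithm~\ref{alg:train} we write $h_1=h$ for the true labeling and $\bar h(x)=\frac1m\sum_ie_{h_i(x)}\in\T_m$. This is the regression function of the released labels.

\begin{algorithm}[h]
\caption{Training on Decoy Labels}\label{alg:train}
\begin{algorithmic}[1]
\REQUIRE $m$, pilot parameter $k$, sample size $n$, tolerance $\zeta$
\STATE \emph{Collector:} publish a $k$-pilot $B$. Secretly draw $h_2,\dots,h_m$ independently from $\nu(\cdot\mid B)$.
\STATE \emph{Collector:} for each of $n$ new examples $(x,z)$, draw $i\in[m]$ uniformly. Release $(x,z)$ if $i=1$ and $(x,h_i(x))$ otherwise. Erase everything not released.
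\STATE \emph{Learner:} minimize squared loss on the released sample over the convex hull of $\{e_{h'(\cdot)}:h'\in\Hs\}$, to within $\zeta/(14m^2)$. Round the fit to the nearest point of $\T_m$ to get a proxy $g$.
\STATE \emph{Learner:} let $\hat\omega$ be the law of $g(x)$. Choose $F:\T_m\to[0,1]$ to maximize $\sum_v\hat\omega(v)F(v)$ subject to $\|\sum_v\hat\omega(v)F(v)(v-U)\|\le3\zeta$.
\RETURN $f=F\circ g$
\end{algorithmic}
\end{algorithm}

The learner balances the released labels, which only balances the $m$ sources on average. The pilot turns this into balance for each source: it makes $\bar h$ nearly calibrated for the true groups.

\begin{lemma}[Calibration]\label{lem:cal}
Let $W$ be the law of $\pi_B(x)$ for $x\sim\mu$, and let $\omega$ be the law of $v_m$ under $W$. Put $T(v,a)=\mu\{x:\bar h(x)=v,\ h(x)=a\}$. Then
\[\E\sum_{v,a}\big(T(v,a)-\omega(v)v_a\big)^2\le\sqrt{\frac{m\ln K}{2k}}.\]
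\end{lemma}
\begin{proof}
Let $H_t$ be the conditional entropy of $h(x)$ given a fresh $x$ and $t$ labeled examples. For fixed $B,x,x'$, let $I$ be the mutual information of $h(x)$ and $h(x')$ under $\nu(\cdot\mid B)$. For fresh $x,x'$ and a pilot of length $t$, its mean is $H_t-H_{t+1}$. Averaging over $t$ gives $\E I\le(\ln K)/k$.

Given $B$ and $x$, the word $w(x)=(h_i(x))_{i\le m}$ is i.i.d.\ from $\pi_B(x)$. Hence $\E[T(v,a)\mid B]=\omega(v)v_a$. Write $T=\E_xG(w(x))$, where $G(w)$ is the standard basis vector indexed by the empirical distribution and first letter of $w$. Given $B$, the total variance of $T$ is
\[\E_{x,x'}\Big[\E\langle G(w(x)),G(w(x'))\rangle-\langle\E G(w(x)),\E G(w(x'))\rangle\Big].\]
The inner product of two values of $G$ is $0$ or $1$. So the bracket is at most the total variation distance between the joint law of the two words and the product of their laws. The words have mutual information $mI$, and Pinsker's inequality bounds the distance by $\sqrt{mI/2}$. Jensen's inequality finishes the proof.
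\end{proof}

\begin{thm}[Non-Disclosive Training]\label{thm:train}
Fix $m\ge1$ and $\beta,\delta\in(0,1)$, and set
\[\zeta=\frac{\beta\tau_m}{12},\qquad k=\Big\lceil2m\ln K\Big(\frac{K|\T_m|}{\zeta^2\delta}\Big)^2\Big\rceil,\qquad n=\Big\lceil\frac{98m^4}{\zeta^2}\ln\frac{8|\Hs|^2}{\delta}\Big\rceil.\]
Let $V$ consist of the pilot, the released sample and everything the learner computes. On every separable instance, Algorithm~\ref{alg:train} can be run with $O(m^2/\zeta)$ oracle calls, and:
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $f$ is $\beta$-balanced for $h$ and $y(f)\ge(1-\beta/4)\tau_m$.
\item[(b)] $V$ is an $m$-decoy view over $B$. In particular, $\Leak(V\mid B)\le(1-\|r\|^2)/m$.
\item[(c)] With probability at least $1-2\delta$, $\E_{x\sim\mu_f}\KL(\pi_V(x)\|\pi_B(x))\le\frac1m\ln\frac{2|\T_m|}{\delta\tau_m}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app}. The pilot size does not depend on $\Hs$, so for a rich class the pilot can be useless for prediction. Part (c) shows that the people selected are protected too, even when they are a small part of the population. For $K=2$ its right side is $D+o(1)$ as $m\to\infty$. When $\pi_B\equiv r$, this is what the bare fact of selection discloses.

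\section{Optimality of Decoy Labels}\label{sec:lower}
We now show that the example from the introduction is the worst case for two groups, and that mixtures of it are the worst case in general. A \emph{procedure} is any randomized map from the population to a view that includes a filter. It may know $h$ exactly.

\begin{definition}[Hidden Feature]
In the instance $\mathcal I(W,M)$, a feature vector is $x=(p,x_1,\dots,x_M)$, where $p\sim W$ and the $x_j$ are independent draws from $p$. The group is $x_J$, for a single hidden index $J$ uniform on $[M]$.
\end{definition}

Given its feature vectors, a $k$-pilot divides $[M]$ into at most $K^k$ classes, and the posterior is uniform on the class $C$ of $J$. Therefore
\begin{equation}\label{eq:useless}
\E\|\pi_B(x)-p\|^2\le\E[1/|C|]\le K^k/M.
\end{equation}
Likewise, the $m$ indices used by Algorithm~\ref{alg:train} are distinct with probability at least $1-m^2K^k/M$. By Lemma~\ref{lem:decoy}(a), its view has $\E\Phi(\pi_V(x))\le\E\Phi(v_m)+o(1)$ as $M\to\infty$, for every continuous convex $\Phi$.

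\begin{thm}[Every Filter Discloses as Much]\label{thm:lower}
Let $m\ge1$ and $\tau>\tau_{m+1}(W)$. There is $\beta_0>0$, independent of $M$, with the following property. Suppose that a procedure on $\mathcal I(W,M)$ outputs, with probability at least $1-\delta$, a $\beta_0$-balanced filter $f$ of yield at least $\tau$. Then:
\begin{enumerate}
\item[(a)] $f$ determines a list of at most $m$ indices that contains $J$ with probability at least $1-\delta$.
\item[(b)] $\E\Phi(\pi_f(x))\ge\E\Phi(v_m)-\sqrt2\,\delta$ for every convex $1$-Lipschitz $\Phi:\Delta_K\to\mathbb R$.
\end{enumerate}
\end{thm}
\begin{proof}
By compactness, there is $\beta_0>0$ such that no $F:\T_{m+1}\to[0,1]$ has both $\E F(v_{m+1})\ge\tau$ and $\|\E[F(v_{m+1})(v_{m+1}-U)]\|\le\beta_0$. By \eqref{eq:sym}, a filter of yield at least $\tau$ is then $\beta_0$-balanced for at most $m$ of the features. These form the list. If there are none, or the yield is below $\tau$, use the list $\{1\}$.

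Let $\delta_f$ be the probability, given $f$, that $J$ is off the list. Then $\E\delta_f\le\delta$. There is a probability vector $u$ on the list with $\|\pi_f(x)-\sum_ju_je_{x_j}\|\le\sqrt2\,\delta_f$ for all $x$. Pad $u$ with zeros to length $m$. For fresh $x$, the sum has the law of $\sum_{i\le m}u_ie_{w_i}$, and this law does not change when $u$ is permuted. The average of the sum over all permutations is $v_m$, so Jensen's inequality gives (b).
\end{proof}

The value of any finite decision problem about a person's group is a convex Lipschitz function of the posterior. Thus for $\tau_{m+1}<\tau<\tau_m$ and any $K$, Algorithm~\ref{alg:train} reaches yield $\tau$ on all instances, and on suitable hidden-feature instances it is asymptotically optimal for all such decision problems at once. For squared error we get a formula.

\begin{cor}[The Price of Balance]\label{cor:exact}
Let $\Lambda(\tau)$ be the infimum of all $\epsilon$ with this property: for all $\beta,\delta>0$ there is a $k$ such that every separable instance with base rates $r$ has a procedure whose filter is $\beta$-balanced with yield at least $\tau$ with probability at least $1-\delta$, and whose view leaks at most $\epsilon$ over a $k$-pilot. For $K=2$,
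\[\Lambda(\tau)=\frac{2r_1r_2}{m}\qquad\text{whenever }\tau_{m+1}<\tau<\tau_m.\]
For every $K$ and $r$, $\Lambda(\tau)=\Theta(1/\ln(1/\tau))$ as $\tau\to0$.
\end{cor}
\begin{proof}
If $\tau<\tau_m$, Theorem~\ref{thm:train} with small $\beta$ gives $\Lambda(\tau)\le(1-\|r\|^2)/m$. If $\tau>\tau_{m+1}(W_r)$, apply Theorem~\ref{thm:lower}(b) to $\mathcal I(W_r,M)$ with $\Phi=\frac12\|\cdot\|^2$. With \eqref{eq:useless}, this gives
\[\Leak(V\mid B)\ge\E\|\pi_f(x)\|^2-\E\|\pi_B(x)\|^2\ge(1-\|r\|^2)/m-2\sqrt2\,\delta-K^k/M.\]
Let $M\to\infty$ and then $\delta\to0$. Both claims now follow from Lemma~\ref{lem:tau}.
\end{proof}

\begin{remark}
The first three qualifications in the introduction are necessary.

\emph{Baseline.} Let the minority be one uniformly random point among $N\ge3$ equally likely points. A $\frac16$-balanced filter puts more than a third of its cohort on that point. It therefore leaves at most two candidates, however small its yield.

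\emph{Known prior.} Fix a procedure that succeeds with probability $1-\delta$ for every $J$ in $\mathcal I(W_r,M)$. Let the observer's prior be uniform on a random set of $\lceil\sqrt M\rceil$ indices. The list contains a member of that set other than $J$ with probability $O(m/\sqrt M)$. So for some set, $f$ identifies $J$ with probability $1-\delta-O(m/\sqrt M)$, although a pilot remains useless.

\emph{Private knowledge.} In $\mathcal I(W_r,M)$ two features agree with probability $\|r\|^2<1$. So $O(\ln(m/\delta))$ fresh labels pick $J$ out of the list, except with probability $\delta$. By the argument for \eqref{eq:useless}, these labels alone are useless.
\end{remark}

\section{Noisy Groups}
We now allow arbitrary $\eta_\theta$, and assume only that balance is feasible: each population $\theta$ has a $0$-balanced filter of yield at least $y_0>0$. Call its cohort law $q_\theta$, so that $q_\theta\le\mu/y_0$. Algorithm~\ref{alg:anchor} draws a constant-size cohort of \emph{anchors} from $q_\theta$. It enlarges this into a filter of constant yield that discloses little more than the anchors do.

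\begin{algorithm}[h]
\caption{Enlarging a Small Cohort}\label{alg:anchor}
\begin{algorithmic}[1]
\REQUIRE $\theta$, $m$, number of anchors $s$, target yield $\tau$
\STATE Draw $A=(x_1,\dots,x_s)$ i.i.d.\ from $q_\theta$.
\STATE Draw $\theta_2,\dots,\theta_m$ independently from $\nu(\cdot\mid A)$. Set $\theta_1=\theta$ and $L=(\theta_1,\dots,\theta_m)$.
\STATE Let $Q_L$ be the conditional law of $x_1$ given $L$ alone, under the joint law defined by $\theta\sim\nu$ and the two steps above.
\RETURN $f(x)=\min\{1,\tau Q_L(x)/\mu(x)\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Non-Disclosive Filters for Noisy Groups]\label{thm:anchor}
Fix $m\ge1$ and $\beta,\delta\in(0,1)$. Set $s=\lceil8/(\beta^2\delta)\rceil$, $\gamma=\beta\delta/16$ and $\tau=(\gamma y_0)^m$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $f$ is $\beta$-balanced for $\theta$ and $y(f)\ge(1-\beta/4)\tau$. Moreover, $(A,f)$ is an $m$-decoy view over $A$.
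\item[(b)] If $q_\theta\le e^\lambda q_{\theta'}$ for all $\theta,\theta'$, then (a) also holds with $\tau=\gamma y_0\exp\big(-m\lambda^2/8-\lambda\sqrt{m\ln(1/\gamma)/2}\big)$.
\item[(c)] Let $B$ be a $k$-pilot with $k\ge m^2y_0^{-2s}$, and run the algorithm with prior $\nu(\cdot\mid B)$. Then the balance and yield guarantees still hold, and $\Leak(B,A,f\mid B)\le2/m$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app}. For fixed $\beta,\delta,y_0$, the leakage is again $O(1/\ln(1/\tau))$, now over a pilot of only $O(\ln^2(1/\tau))$ labels.

\section{Protecting Every Applicant}
The definition in \cite{ddkr} bounds every posterior, not just a typical one. We now impose that requirement on a pool of $N$ applicants whose selected cohort is public. Take $\X=[N]$ with $\mu$ uniform. Theorem~\ref{thm:anchor} already covers arbitrary correlations.

\begin{cor}[Arbitrary Correlations]
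Fix $\alpha,\beta,\delta$ and $r$, with $K=2$, and let $\lambda=|\ln(r_1/r_2)|$. On every separable instance on $[N]$, Algorithm~\ref{alg:anchor} can achieve the following with probability at least $1-2\delta$. The filter is $\beta$-balanced and accepts at least $N^{1-\lambda^2/(16\alpha^2)-o(1)}$ applicants in expectation. Publishing the filter and the cohort moves no applicant's posterior by more than $\alpha$ from its value given the $s=O(1)$ anchors.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:anchor}(b) with $q_h(x)=1/(2Nr_{h(x)})$ and $m=\lceil\ln(2N/\delta)/(2\alpha^2)\rceil$. Adding the cohort preserves the decoy property. Apply Lemma~\ref{lem:decoy}(b) to each applicant and take a union bound.
\end{proof}

When pairs of applicants are nearly independent, no baseline is needed and we can find the exact exponent.

\begin{definition}[Attainable Exponent]
A sequence of priors on $z\in[K]^N$ is \emph{weakly dependent} if $\Pr[z_i=a,z_j=b]=(1+o(1/\ln N))r_ar_b$, uniformly over $i\ne j$ and $a,b$. An exponent $c\in(0,1)$ is \emph{attainable at level $\alpha$} if there are randomized rules $z\mapsto S\subseteq[N]$ such that, with probability $1-o(1)$,
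\[|S|\ge N^c,\qquad\Big\|\frac1{|S|}\sum_{i\in S}e_{z_i}-U\Big\|=o(1),\qquad\max_{i,a}\big|\Pr[z_i=a\mid S]-r_a\big|\le\alpha+o(1).\]
\end{definition}

\begin{thm}[Largest Non-Disclosive Cohort]\label{thm:all}
For $0<\alpha<1-r_{\min}$, let $D_\alpha=\inf\{\KL(q\|r):q\in\Delta_K,\ \|q-r\|_\infty>\alpha\}$. Let $c\in(0,1)$. If $c<1-D/D_\alpha$, then $c$ is attainable at level $\alpha$ for every weakly dependent sequence. If $c>1-D/D_\alpha$, there is a weakly dependent sequence for which it is not.
\end{thm}

The proof is in Appendix~\ref{app}. In \cite{ddkr}, balance forces $\alpha\ge\|U-r\|_\infty$. Once the cohort is public, Theorem~\ref{thm:all} shows that the threshold for cohorts of polynomial size is instead
\[\alpha^*=\max\{\|q-r\|_\infty:\KL(q\|r)\le\KL(U\|r)\}.\]
The reason is that any group composition no rarer than $U$ among the remaining candidate labelings will also occur at some applicant.

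\section{Examples}
Consider the example of \cite{ddkr}, with $r=(\frac13,\frac23)$. Solving the linear program gives $\tau_1=\tau_2=\frac23$, $\tau_3=\frac{16}{27}$, $\tau_4=\frac{43}{81}$ and $\tau_{10}=\frac{18490}{59049}$. So the first decoy is free. A college can accept $31\%$ of its pool while its training record explains at most a tenth of the variance of the attribute, beyond the pilot. For a single proxy value, $\alpha=\frac16$ suffices in this example. For a published cohort, that level guarantees no positive exponent, while $\alpha=\frac13$ gives the exponent $1-\frac{3\ln(9/8)}{2\ln2}\approx0.745$.

The gap is wider with many groups. Let half of the groups have rate $\frac1{2K}$ and half $\frac3{2K}$, so that $D=\frac12\ln\frac43$. Then $\|U-r\|_\infty=\frac1{2K}$. Solving $t\ln\frac t{r_a}+(1-t)\ln\frac{1-t}{1-r_a}=D$ gives $\alpha^*=(1+o(1))D/\ln K$.

\subsection{Discussion and Future Work}
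The thesis of \cite{ddkr} holds against an observer who sees the filter and all features, for every known prior. It has a price, however: in the worst case the yield falls exponentially in the inverse of the leakage, and the true predictor can only be hidden in a short list. Two questions remain open. One is whether the whole training record can be protected for noisy groups without a curator who knows the population. The other is which priors allow a better trade-off than the hidden feature.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
\emph{Learning $\bar h$.} Fix $h_1,\dots,h_m$ and let $\epsilon=\zeta/(14m^2)$. The released pairs $(x,\tilde z)$ are i.i.d.\ with $\E[e_{\tilde z}\mid x]=\bar h(x)$. For a convex combination $u=\sum_{h'}u_{h'}e_{h'(\cdot)}$,
\[\|u(x)-e_{\tilde z}\|^2=\sum_{h',h''}u_{h'}u_{h''}\1[h'(x)=h''(x)]-2\sum_{h'}u_{h'}\1[h'(x)=\tilde z]+1.\]
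There are at most $2|\Hs|^2$ indicators here. By Hoeffding's inequality, with probability at least $1-\delta/2$ each has empirical mean within $\epsilon$ of its expectation. Then every $u$ has empirical loss within $3\epsilon$ of its true loss.

The Frank--Wolfe method minimizes a convex function of bounded curvature to within $\epsilon$ using $O(1/\epsilon)$ linear minimizations \cite{jaggi}. The curvature constant here is at most $4$, and each linear minimization is one oracle call. Since $\bar h$ lies in the hull, the fit satisfies $\E_\mu\|u-\bar h\|^2\le7\epsilon$. Distinct points of $\T_m$ are at least $\sqrt2/m$ apart, so $\mu\{g\ne\bar h\}\le2m^2\cdot7\epsilon=\zeta$.

\emph{Part (a).} Lemma~\ref{lem:cal}, Cauchy--Schwarz and Markov's inequality give
\[\Pr\Big[\sum_{v,a}|T(v,a)-\omega(v)v_a|>\zeta\Big]\le\frac{K|\T_m|}{\zeta^2}\sqrt{\frac{m\ln K}{2k}}\le\frac\delta2.\]
Assume both good events, and let $\hat T(v,a)=\mu\{g=v,\ h=a\}$. Then $\sum_{v,a}|\hat T(v,a)-\omega(v)v_a|\le3\zeta$, and so $\|\hat\omega-\omega\|_1\le3\zeta$.

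The law $W$ in Lemma~\ref{lem:cal} has mean $r$, because every labeling has base rates $r$. Also $\|v-U\|\le1$ on $\Delta_K$. So an optimizer for $\tau_m(W)$ is feasible in step 4, and $y(f)\ge\tau_m-3\zeta=(1-\beta/4)\tau_m$. For the chosen $F$,
\begin{align*}
\Big\|\sum_{v,a}\hat T(v,a)F(v)(e_a-U)\Big\|&\le3\zeta+\Big\|\sum_v\omega(v)F(v)(v-U)\Big\|\\
&\le6\zeta+\Big\|\sum_v\hat\omega(v)F(v)(v-U)\Big\|\le9\zeta.
\end{align*}
Dividing by $y(f)\ge\frac34\tau_m$ shows that the imbalance is at most $\beta$.

\emph{Part (b).} Given $B$, the $h_i$ are i.i.d. The law of the released sample depends on them only through $\bar h$, and the learner sees nothing else about them.

\emph{Part (c).} Let $R(x)=m\KL(\pi_V(x)\|\pi_B(x))$. The map $v\mapsto e^{m\KL(v\|\pi_B(x))}$ is convex, so Lemma~\ref{lem:decoy}(a) and \eqref{eq:types} give
\[\E e^{R(x)}\le\E e^{m\KL(\bar h(x)\|\pi_B(x))}\le|\T_m|.\]
Hence $\E_\mu e^R\le|\T_m|/\delta$ with probability at least $1-\delta$. On the event in (a) we have $\mu_f\le2\mu/\tau_m$. On both events, $\E_{\mu_f}R\le\ln\E_{\mu_f}e^R\le\ln\frac{2|\T_m|}{\delta\tau_m}$.
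\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
The joint law is $P(A,L)=P(A)\prod_iP(\theta_i\mid A)$. It is symmetric in the $\theta_i$, so $Q_L$ is too, and $(A,f)$ is an $m$-decoy view over $A$. It is also symmetric in the anchors, so each anchor has law $Q_L$ given $L$.

\emph{$Q_L$ is balanced.} Given $\theta$, the vectors $\eta_\theta(x_j)$ are i.i.d.\ with mean $U$. Their average $Z$ therefore has $\E\|Z-U\|^2\le1/s$. Since $\theta$ is the first entry of $L$, we have $\E[Z\mid L]=\E_{Q_L}\eta_\theta$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:bal}
\Pr\big[\|\E_{Q_L}\eta_\theta-U\|>\beta/2\big]\le4/(s\beta^2)\le\delta/2.
\end{equation}

\emph{$Q_L$ is spread out.} Let $A'=(x_2,\dots,x_s)$ and $p(x)=P(x_1=x\mid A')$. By Bayes' rule,
\[P(A,L)=P(A')\,p(x_1)\prod_{i=1}^mP(\theta_i\mid A')\frac{q_{\theta_i}(x_1)}{p(x_1)}.\]
The function $P'(A,L)=P(A')\,Q_L(x_1)\prod_iP(\theta_i\mid A')$ has total mass at most one, where we set $Q_L=0$ for lists of probability zero. So $\E[P'/P]\le1$, and with probability at least $1-\gamma$,
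\begin{equation}\label{eq:density}
Q_L(x_1)\le\frac{p(x_1)}\gamma\prod_{i=1}^m\frac{q_{\theta_i}(x_1)}{p(x_1)}.
\end{equation}
Since $x_1\sim p$ given $A'$, we have $\Pr[p(x_1)<\gamma\mu(x_1)]\le\gamma$. Together with $q_{\theta_i}\le\mu/y_0$, this shows that for $\tau=(\gamma y_0)^m$,
\begin{equation}\label{eq:spread}
\Pr[Q_L(x_1)>\mu(x_1)/\tau]\le2\gamma.
\end{equation}

Under the hypothesis of (b), condition on $A$. The variables $Y_i=\ln(q_{\theta_i}(x_1)/p(x_1))$ are i.i.d.\ in an interval of length $\lambda$, and $\E e^{-Y_i}=1$. Hoeffding's lemma gives $\E Y_i\le\lambda^2/8$. Hoeffding's inequality then gives $\sum_iY_i\le m\lambda^2/8+\lambda\sqrt{m\ln(1/\gamma)/2}$ with probability at least $1-\gamma$. As $p\le\mu/y_0$, \eqref{eq:density} implies \eqref{eq:spread} for the value of $\tau$ in (b).

\emph{Truncation.} Let $\epsilon_L=Q_L\{x:Q_L(x)>\mu(x)/\tau\}$. By \eqref{eq:spread}, $\E\epsilon_L\le2\gamma$, so $\epsilon_L\le\beta/4$ with probability at least $1-\delta/2$. On that event, $f\mu/\tau=\min\{Q_L,\mu/\tau\}$ is a part of $Q_L$ of mass at least $1-\beta/4$. This gives the yield bound and $\|\E_{\mu_f}\eta_\theta-\E_{Q_L}\eta_\theta\|\le\sqrt2\,\beta/4$. With \eqref{eq:bal}, parts (a) and (b) follow.

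\emph{Part (c).} The arguments above apply conditionally on $B$. Regard $\eta=\eta_\theta$ as a random element of $L^2(\mu;\mathbb R^K)$, and let $C_t$ be its posterior covariance operator after $t$ labeled examples. Its trace is at most one. One more example lowers the trace, in conditional expectation, by
\[\E_x\sum_a\frac{\|\mathrm{Cov}(\eta,\eta_a(x))\|_{L^2}^2}{\Pr[z=a\mid x]}\ge\|C_t\|_{\mathrm{HS}}^2,\]
where covariances and probabilities are posterior ones and labels of probability zero are omitted. Averaging over $t<k$ shows that the covariance $C$ given $B$ has $\E\|C\|_{\mathrm{op}}\le k^{-1/2}$.

Now condition on $B$, and let $\ell_A(\theta)=P(A\mid\theta)/P(A)$. Then $\pi_{B,A}-\pi_B=\mathrm{Cov}(\ell_A,\eta)$, whose squared norm is at most $\|C\|_{\mathrm{op}}\sum_\theta P(\theta)\ell_A(\theta)^2$ by Cauchy--Schwarz. Moreover,
\[\sum_AP(A)\sum_\theta P(\theta)\ell_A(\theta)^2\le\sum_A\max_\theta P(A\mid\theta)\le y_0^{-s}.\]
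So $\Leak(B,A\mid B)\le y_0^{-s}k^{-1/2}\le1/m$. Lemma~\ref{lem:decoy}(a) gives $\Leak(B,A,f\mid B,A)\le1/m$. The two leakages add, because martingale increments are orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Attainability.} Choose $\kappa$ with $1/D_\alpha<\kappa<(1-c)/D$, and let $m\sim\kappa\ln N$ be a multiple of $K$. Put $z^1=z$ and draw $z^2,\dots,z^m$ independently from the prior. Let $\bar z_i=\frac1m\sum_je_{z_i^j}$, and select $S=\{i:\bar z_i=U\}$.

Since $m=O(\ln N)$, weak dependence implies that any event concerning the labels of one or two applicants has $1+o(1)$ times the probability it would have if all those labels were i.i.d.\ from $r$. Let $\rho=N^{-\kappa D+o(1)}$ be the i.i.d.\ probability of $\bar z_i=U$, and let $Y_a=|\{i\in S:z_i=a\}|$. Then $\E Y_a=(1+o(1))N\rho/K$ and $\E Y_a^2\le\E Y_a+(1+o(1))(N\rho/K)^2$. As $N\rho/N^c\to\infty$, Chebyshev's inequality gives the size and balance conditions.

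Let $E$ be the event that $\|\bar z_i-r\|_\infty>\alpha$ for some $i$. By \eqref{eq:types}, $\Pr[E]\le(1+o(1))N|\T_m|e^{-mD_\alpha}=o(1)$. By symmetry $\Pr[z_i=a\mid S]=\E[\bar z_{i,a}\mid S]$, which lies within $\alpha+\Pr[E\mid S]$ of $r_a$ for all $i,a$. By Markov's inequality, $\Pr[E\mid S]=o(1)$ with probability $1-o(1)$.

\emph{Impossibility.} Choose $q$ with $\|q-r\|_\infty>\alpha$ and $\kappa$ with $(1-c)/D<\kappa<1/\KL(q\|r)$. Choose a group $a$ and $\epsilon>0$ such that $|q_a-r_a|\ge\alpha+4\epsilon$ and $\kappa D'>1-c$, where $D'=\min\{\KL(u\|r):\|u-U\|\le\epsilon\}$. We treat $q_a>r_a$. In the other case, replace the indicator of group $a$ by its complement.

Let $m=\lceil\kappa\ln N\rceil$ and $M=\lceil\ln^4N\rceil$. Draw an $N\times M$ table $(x_{ij})$ with i.i.d.\ entries from $r$. With probability $1-o(1)$ it has the following three properties.

(i) \emph{A uniformly random column is weakly dependent.} By Hoeffding's inequality and a union bound, all pair frequencies are within $O(\sqrt{\ln N/M})=o(1/\ln N)$ of their means.

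(ii) \emph{No set of $n\ge N^c$ rows is $\epsilon$-balanced in $m$ different columns.} By \eqref{eq:types}, the probability of a violation of size $n$ is at most
\[(eN/n)^nM^m\big((n+1)^Ke^{-nD'}\big)^m\le\exp\big(-(\kappa D'-(1-c)-o(1))\,n\ln N\big).\]
These bounds sum to $o(1)$.

(iii) \emph{For every probability vector $u$ supported on at most $m$ columns, some row $i$ has $\sum_ju_j\1[x_{ij}=a]\ge r_a+\alpha+\epsilon$.} Fix $u$ and $m$ columns containing its support, and take $q'\in\T_m$ with $q'\to q$. A row has empirical distribution $q'$ on these columns with probability $N^{-\kappa\KL(q\|r)+o(1)}$. Given this, the weighted sum lies in $[0,1]$ and has mean $q'_a\ge q_a-\epsilon$, by symmetry. So it is at least $q_a-2\epsilon\ge r_a+\alpha+2\epsilon$ with conditional probability at least $\epsilon$. The rows are independent and $\kappa\KL(q\|r)<1$, so all rows fail with probability $\exp(-N^{\Omega(1)})$. Take a union bound over the at most $(M(N+1))^m=e^{O(\ln^2N)}$ vectors $u$ whose entries are multiples of $1/N$. Every other $u$ is within $m/N\le\epsilon$ of one of these in $\ell_1$.

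Fix such a table for each large $N$, and let $z$ be a uniformly random column. Suppose that $c$ is attainable. For large $N$, some value of $S$ satisfies the three conditions with conditional probability at least $1-\epsilon/2$. The size and disclosure conditions depend only on $S$, so this $S$ satisfies both. By (ii), its posterior puts mass at least $1-\epsilon/2$ on fewer than $m$ columns. By (iii), some applicant has $\Pr[z_i=a\mid S]\ge r_a+\alpha+\epsilon/2$. This contradicts the disclosure condition.
\end{proof}

\end{document}
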